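# Near-Optimal Tracking in Time-Varying Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-varying strongly monotone game, players try to follow a moving Nash equilibrium while each observes only her own gradient. Without smoothness, the best known tracking error is $\widetilde{\mathcal O}(1+\min\{T^{1/3}P_T^{2/3},W_T\})$, where $P_T$ is the path length of the equilibria and $W_T$ is the gradient variance. We show that the polynomial dependence on $T$ can be removed. For any fixed number of players and dimension, we give a decentralized algorithm with error $\widetilde{\mathcal O}(1)+T^{o(1)}\min\{P_T,W_T\}$. The dependence on $P_T$ is optimal up to the factor $T^{o(1)}$, even among centralized algorithms. The players share a random seed before play. They have no communication channel, do not see one another's actions, and need not know $P_T$, $W_T$ or the monotonicity coefficient. The main idea is that interference in the gradient feedback can itself carry messages, so players who disturb each other can run a joint cutting-plane method.

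## 1. Introduction

Strongly monotone games (Rosen, 1965) have a unique Nash equilibrium, which players can learn from their own gradients. When the game changes over time, the equilibrium moves, and the task is to keep the cumulative squared distance to it small.

Duvocelle et al. (2023) bounded this tracking error by $\mathcal O(\sqrt T+T^{2/3}P_T^{1/3})$. Yan, Zhao and Zhou (2023, Theorem 3) improved it, for exact gradients, to $\widetilde{\mathcal O}(1+\min\{T^{1/3}P_T^{2/3},W_T\})$, and left the lower bound open. Their proof reduces tracking to dynamic regret for strongly convex losses. Recent work simplifies that regret bound and removes its dimension dependence (Wang et al., 2026a; 2026b), but its exponents are optimal (Baby & Wang, 2021). To our knowledge, all faster tracking rates for games need more structure, such as Lipschitz gradients or the resolvent of the joint operator (Hadiji et al., 2024).

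This paper determines the optimal rate of the non-smooth problem in fixed dimension, up to a factor $T^{o(1)}$. Table 1 compares the results.

**Table 1.** Tracking error without smoothness. The last two columns take $W_T=\Theta(T)$.

| Works | Tracking error | $P_T=1$ | $P_T=\sqrt T$ |
|---|---|---|---|
| Duvocelle et al. (2023) | $\mathcal O(\sqrt T+T^{2/3}P_T^{1/3})$ | $T^{2/3}$ | $T^{5/6}$ |
| Yan et al. (2023) | $\widetilde{\mathcal O}(1+\min\{T^{1/3}P_T^{2/3},W_T\})$ | $T^{1/3}$ | $T^{2/3}$ |
| **Theorem 2** (shared seed) | $\widetilde{\mathcal O}(1)+T^{o(1)}\min\{P_T,W_T\}$ | $T^{o(1)}$ | $T^{1/2+o(1)}$ |
| Lower bound (Proposition 2) | $\Omega(1+P_T)$ | $1$ | $T^{1/2}$ |

The games and the feedback are those of Yan et al. (2023), and the games may be chosen adaptively. The improvement has three costs.

*(i)* Their algorithm is deterministic. Our players share a random seed, and know the number of players and their own indices.

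*(ii)* The factor $T^{o(1)}$ is $\exp(C\sqrt{\ln T\ln\ln T})$, where $C$ is a large constant depending on the number of players and the dimension. Where the earlier bound is already of order $P_T$, ours can be larger by this factor.

*(iii)* The result concerns the attainable rate. We make no claim of practical efficiency.

**Techniques.** A central learner could use each joint gradient as a cutting plane. A single player cannot, because her component may point the wrong way when others are far from equilibrium. We exploit a dichotomy. If another player's action changes the statistics of a group's gradients, that player can send bits to the group. If it does not, the analysis may move her to a favorable action without changing what the group sees.

Cuts are therefore made by groups whose members can all reach each other. The environment can change these groups at any time, and no group can check that its cuts are correct. We show that every observation supporting a wrong cut forces a much larger observation supporting a cut in another group, which cannot happen often.

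Section 2 states the problem, Section 3 gives the algorithm and its guarantees, and Section 4 concludes. Related work and all proofs are in the appendices.

## 2. Problem Setup

### 2.1. Games and Feedback

There are $N$ players and $T\ge3$ rounds. In round $t$, player $i$ picks $x_{t,i}$ from a compact convex set $\mathcal X_i\subseteq\mathbb R^d$. She then observes only $v_{t,i}(\mathbf x_t)$, the (sub)gradient of her current loss in her own variable at the joint action $\mathbf x_t$. Write $\mathcal X=\prod_i\mathcal X_i$, $v_t=(v_{t,1},\dots,v_{t,N})$ and $n=Nd$.

The equilibrium $\mathbf x_t^\star$ satisfies $\langle v_t(\mathbf x_t^\star),\mathbf x-\mathbf x_t^\star\rangle\ge0$ on $\mathcal X$. Performance is measured by

$$\text{DIST-ERR}=\sum_{t=1}^T\|\mathbf x_t-\mathbf x_t^\star\|^2 .$$

**Assumption 1.** $\|v_t(\mathbf x)\|\le G$ on $\mathcal X$, and $\mathcal X$ has diameter at most $D$.

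**Assumption 2.** $\langle v_t(\mathbf x)-v_t(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$ on $\mathcal X$, where $\mu>0$.

Assumption 2 and the equilibrium condition give

$$\langle v_t(\mathbf x),\mathbf x-\mathbf x_t^\star\rangle\ge\mu\|\mathbf x-\mathbf x_t^\star\|^2\qquad(\mathbf x\in\mathcal X).\tag{2.1}$$

Player $i$ knows $i,\mathcal X_i,N,T,G,D$. The shared seed provides one independent uniform *label* per round, from a finite set defined below. The map $v_t$ may depend on everything before round $t$, including earlier labels, but not on current or future labels.

### 2.2. Measures of Non-Stationarity

With $\bar v=\frac1T\sum_tv_t$, the path length and the gradient variance are

$$P_T=\sum_{t=2}^T\|\mathbf x_t^\star-\mathbf x_{t-1}^\star\|,\qquad W_T=\sum_{t=1}^T\sup_{\mathbf x\in\mathcal X}\|v_t(\mathbf x)-\bar v(\mathbf x)\|.$$

Two elementary facts, proved in Appendix B, show that $1+P_T$ is the right target.

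**Proposition 1.** *Under Assumption 2, $P_T\le2W_T/\mu$.*

**Proposition 2.** *Let $\mathcal X$ have diameter $D$, and let $G\ge\mu D$ and $0\le P\le D(T-1)$. For every algorithm, even a centralized and randomized one, some sequence of games satisfying Assumptions 1 and 2 has $P_T\le P$ and $\mathbb E[\text{DIST-ERR}]\ge(D^2+DP)/8$.*

## 3. Near-Optimal Rates without Smoothness

### 3.1. Reviewing the Regret-Based Approach

Yan et al. (2023) split (2.1) into one strongly convex regret problem per player. Each problem is solved for arbitrary gradient sequences, for which $T^{1/3}P_T^{2/3}$ is unavoidable. This discards the fact that (2.1) holds in every round and at every joint action.

To see what can be gained, consider two scalar players with equilibrium $p$ and

$$v_t(\mathbf x)=\mu(\mathbf x-p)+\zeta_t\,(x_2-p_2,\;p_1-x_1),$$

where $\zeta_t$ is large and has a random sign. The second term hides the signal of player 1. Its size, however, is controlled by player 2, who can therefore use it to send information. The rest of this section develops that observation for general games.

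### 3.2. Probing and Cutting in Groups

Rescale so that $G=D=1$, which turns $\mu$ into $\mu D/G$. The algorithm has a parameter $\nu\in[1/T,1]$, assumed for now to be at most the rescaled $\mu$. In the lemmas and their proofs, $\mathcal O(\cdot)$ hides constants depending only on $N$ and $d$, and $T$ exceeds such a constant. Set

$$H=e^{\sqrt{\ln T\ln\ln T}},\qquad \vartheta=\frac1{32nN},\qquad \bar a=\Big\lceil\frac{2\ln T}{\ln H}\Big\rceil,\qquad \bar k=\Big\lceil\frac{5\ln T}{\ln H}\Big\rceil,$$

$$\Theta_k=(\ln T)^{3(\bar k+1-k)},\quad M=\lceil\Theta_0\rceil,\quad \eta=\frac1M,\quad Q=\lceil30M^2\ln T\rceil,\quad Y=10(2N)^{\bar a}.$$

The numbers $M,Q,Y$ are all $H^{\mathcal O(1)}$.

Time is divided into *windows*. A window has $Y$ *runs*, and a run has $M$ *epochs*. Player $i$ holds an *anchor* $y_i\in\mathcal X_i$ throughout a window, and a *radius* $r_i\in\{H^a/T:a=0,\dots,\bar a\}$ throughout a run. The lists, copies and records defined next are reset at the start of each run.

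**Groups and bodies.** A *group* is a nonempty set $S\subseteq[N]$, and its *leader* is its smallest member. Put

$$r_S=\max_{i\in S}r_i,\qquad \varepsilon(r)=\nu r^2/H^4,\qquad \varepsilon_S=\varepsilon(r_S).$$

A point $u\in\mathbb R^{d|S|}$ represents the guess $y_S+r_Su$ for the group's part of the equilibrium.

Consider the unit vectors of $\mathbb R^{d|S|+1}$ whose last coordinate is at least $-1/4$. Fix a $\vartheta$-net $\Sigma_S$ inside this set, of size $\mathcal O(1)$, and call its elements *symbols*.

The leader keeps a list of symbols, which defines convex sets $J_S\subseteq K_S$. For the empty list, $J_S=\mathbb B$ and $K_S=2\mathbb B$, where $\mathbb B$ is the unit ball. Let $c_S+A_S\mathbb B$, with $A_S\succ0$, be the ellipsoid of largest volume in $K_S$, and let

$$\varphi_S(u)=\big(A_S^{-1}(u-c_S),\,1\big).$$

Appending a symbol $\sigma$ performs the *cut*

$$K_S\leftarrow K_S\cap\{u:\langle\sigma,\varphi_S(u)\rangle\le\tfrac14\},\qquad J_S\leftarrow J_S\cap\{u:\langle\sigma,\varphi_S(u)\rangle\le\tfrac18\},$$

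after which $c_S,A_S,\varphi_S$ are recomputed. We only use lists with $J_S\neq\emptyset$, so $K_S$ has nonempty interior.

A member may not know $r_S$ or the current list, so she works with *copies*. These are the largest radius she knows among the members of $S$, and the longest version of the list she knows. Copies change only between epochs.

**Probes.** An *instruction* for player $i$ is a pair $(S,w)$ with $i\in S$, $w\in H^{-3}\mathbb Z^{d|S|}$ and $\|w\|\le H^3$. To follow it, she uses her copies to compute

$$z_i=y_i+r_S(c_S+A_Sw)_i,\qquad x_i=\Pi_{\mathcal X_i}[z_i],$$

and plays $x_i$. She then corrects her gradient as in Cutkosky & Orabona (2018):

$$g_i=v_{t,i}(\mathbf x)+\frac{z_i-x_i}{\|z_i-x_i\|}\qquad(\text{with }0/0=0).$$

Let $\Omega$ be the set of all *profiles*, meaning one instruction per player. Then $|\Omega|=H^{\mathcal O(1)}$.

**Records.** For *every* group $S\ni i$, player $i$ uses her copies to define $h_{S,i}\in\mathbb R^{d|S|+1}$ by

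$$\langle h_{S,i},(w',1)\rangle=\varepsilon_S^{-1}\big\langle g_i,\;y_i+r_S(c_S+A_Sw')_i-z_i\big\rangle\quad\text{for all }w'.\tag{3.1}$$

She rounds it to a nearest integer vector $\hat h_{S,i}$. These vectors form her *record* of the round. Write $\hat h_S=\sum_{i\in S}\hat h_{S,i}$ and $m_S=\|\hat h_S\|$.

We have $\|g_i\|,\|c_S\|,\|A_S\|\le2$, $r_S\le HT$ and $\varepsilon_S^{-1}\le H^4T^3$. Hence $\|h_{S,i}\|\le H^{\mathcal O(1)}T^4$. So $m_S\le T^5$, and a record takes $\mathcal O(\ln T)$ bits.

**Tests.** A *test* is a tuple $\tau=(C,\mathcal P,k,\sigma)$. Here $C$ is a group, $\mathcal P$ is a family of groups, $1\le k\le\bar k$ and $\sigma\in\Sigma_C$. The *support* of $\tau$ is the union of $C$ and the groups in $\mathcal P$. The test *fires* in a round if

$$H^k\le m_C<H^{k+1},\qquad \|\hat h_C/m_C-\sigma\|\le\vartheta,\qquad m_S\le\vartheta m_C\ \text{ for all }S\in\mathcal P.\tag{3.2}$$

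There are $\mathcal O(\ln T)$ tests. Whether a test fires depends only on the records of its support.

### 3.3. Signaling through the Gradients

Each label has a *depth* $l\in\{0,\dots,N\}$, and a round has the depth of its label. Let $\Lambda_l$ denote the labels of depth $l$, defined recursively below.

At the start of each epoch, player $j$ prepares one *message* for each depth $l\ge1$. It contains her radius, the lists of the groups she leads, and her records from all rounds of depth less than $l$ in earlier epochs of the run. It is padded or truncated to

$$L_l=\lceil\ln^3T\rceil\,QM\,(|\Lambda_0|+\dots+|\Lambda_{l-1}|)$$

bits. The set $\Lambda_l$ consists of the following labels.

- $(l,\omega)$, for $\omega\in\Omega$. Everyone follows $\omega$.
- If $l\ge1$, also $(l,\omega,j,\omega_j',b)$, for $\omega\in\Omega$, a player $j$, an instruction $\omega_j'$ of $j$, and $b\in[L_l]$. Everyone follows $\omega$, except that $j$ follows $\omega_j'$ if bit $b$ of her depth-$l$ message is $1$.

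Let $\Lambda=\bigcup_l\Lambda_l$. By induction on $l$, $|\Lambda|=H^{\mathcal O(1)}$. An epoch has $Q|\Lambda|$ rounds, so a window has $H^{\mathcal O(1)}$ rounds.

Let $\hat f_{e,\tau}(\xi)$ be the number of rounds of epoch $e$ with label $\xi$ in which $\tau$ fires, divided by $Q$. For the analysis, let $f_{e,\tau}(\omega)$ be the fraction of *all* rounds of $e$ in which $\tau$ would fire under the profile $\omega$, with the realized maps $v_t$.

**Decoding.** Suppose a player holds the depth-$l$ records of epoch $e$ for the support of $\tau$, where $l\ge1$. Suppose also that $\omega,\omega'$ differ only in coordinate $j$ and that

$$|\hat f_{e,\tau}(l,\omega)-\hat f_{e,\tau}(l,\omega')|>4\eta.$$

She then decodes the depth-$l$ message that $j$ sent in $e$. Bit $b$ is read as $0$ if $\hat f_{e,\tau}(l,\omega,j,\omega_j',b)$ is closer to the first of these two values, and as $1$ otherwise. After every epoch she repeats this, over all epochs of the run so far, until nothing new can be decoded. Ill-formed messages are discarded.

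**Classes.** A test $\tau$ *hears* $j$ in epoch $e$ if

$$|\hat f_{e,\tau}(0,\omega)-\hat f_{e,\tau}(0,\omega')|>8\eta$$

for some $\omega,\omega'$ differing only in coordinate $j$. The *type* of $e$ is the set of pairs $(V,j)$ such that some test with support $V$ hears $j$. There are $\mathcal O(1)$ types.

A set of players is *closed* if no test supported inside it hears a player outside it. Intersections of closed sets are closed, so there is a smallest closed set $U_e(i)$ containing $i$. It depends only on the type of $e$, and $j\in U_e(i)$ implies $U_e(j)\subseteq U_e(i)$.

Players with the same set $U_e(i)$ form a *class* $C$, and we write $U_e(C)$ for that set. It is a union of classes. Those other than $C$ are *upstream* of $C$. If $S$ is upstream of $C$, then $|U_e(S)|<|U_e(C)|$.

**Lemma 1.** *With probability at least $1-T^{-2}$, the following hold in every run.*

*(a) If label $\xi$ makes the players follow $\omega$ in epoch $e$, then $|\hat f_{e,\tau}(\xi)-f_{e,\tau}(\omega)|\le\eta$ for every test $\tau$. No message is truncated, and every decoding is correct.*

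*(b) Let $e_1<\dots<e_N$ be epochs of the same type. By the end of $e_N$, each player $i$ has decoded, from every other player in $U_{e_1}(i)$, a message sent in one of these epochs.*

The proof is in Appendix C.1.

### 3.4. Deciding When to Cut

If $C$ is a class of epoch $e$ and $\mathcal P$ is its family of upstream classes, put

$$F_e(C,k,\sigma)=\max_{\omega\in\Omega}\hat f_{e,(C,\mathcal P,k,\sigma)}(0,\omega).$$

If $C$ is not a class of $e$, put $F_e(C,k,\sigma)=0$.

Player $i$ has *resolved* epoch $e$ once she holds its depth-$0$ records for all of $U_e(i)$. She can recognize this by starting from $\{i\}$ and repeatedly adding the players who are heard. She can then compute her class, its upstream classes, and $F_e(C,k,\sigma)$ for every group $C\ni i$.

**Cutting rule.** After each epoch, the leader of $C$ computes a *score* for each pair $(k,\sigma)$. It is the sum of $F_e(C,k,\sigma)$ over the epochs that she has resolved and that were played since the list of $C$ last changed.

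If some pair has score at least $\Theta_k$, she picks one and *proposes* its symbol. She appends the symbol, unless this would make $J_C$ empty or the list already has $\lceil\ln^2T\rceil$ entries. In those two cases she raises an *alarm* instead.

**Votes.** At the end of the run, player $i$ casts one private *vote* per epoch $e$. If she has resolved $e$ and her class was $C$, the vote is the action she would have played in $e$ under the instruction $(C,0)$. Otherwise it is $y_i$.

To state the guarantee, fix a window and define:

- $p^0$, the equilibrium of its first round, and $\Delta=\|\mathbf y-p^0\|$;
- $\delta$, the maximum of $\|\mathbf x_t^\star-p^0\|$ over the window and the first round after it;
- $r^\star$, the smallest possible radius with $r^\star\ge2\Delta$ and $\varepsilon(r^\star)\ge\delta$, and $\varepsilon^\star=\varepsilon(r^\star)$.

Such a radius exists, because $\Delta,\delta\le1$ and the largest radius is at least $T$. By minimality,

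$$(r^\star)^2\le4H^2\Delta^2+H^6\delta/\nu+T^{-2}.\tag{3.3}$$

**Lemma 2.** *On the event of Lemma 1, consider a run in which all radii are at most $r^\star$.*

*(a) If any alarm is raised, then some player with $r_i<r^\star$ raises one.*

*(b) If no alarm is raised, then for at least $9/10$ of the epochs the joint vote $\mathbf x$ satisfies $\|\mathbf x-p^0\|^2\le\mathcal O(H)\,\varepsilon^\star/\nu$.*

This is the main step of the analysis. Its proof is in Appendix C.2.

### 3.5. Adapting to Unknown Drift

No player knows $r^\star$. By Lemma 2(a), however, alarms always involve a player whose radius is too small. We let small radii grow after fewer alarms than large ones, so that these players catch up before anyone overshoots.

> **Algorithm 1** (player $i$). Input: $\nu$ and an initial anchor $y_i$.
>
> For each window:
> 1. Set $n_i=0$.
> 2. For each of the $Y$ runs:
>    - Set $r_i=H^{a_i}/T$, where $a_i$ is the number of $a\in\{0,\dots,\bar a-1\}$ with $(2N)^a\le n_i$.
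>    - Play $M$ epochs according to the labels. After each, decode, update the copies and apply the cutting rule.
>    - Cast the votes. Increase $n_i$ by one if player $i$ raised an alarm in this run.
> 3. For each of her $YM$ votes, find the smallest ball centered there that contains more than half of her votes. The center of the smallest such ball is the new anchor.

**Lemma 3.** *On the event of Lemma 1, every round of a window satisfies*

$$\|\mathbf x_t-\mathbf x_t^\star\|^2\le H^{\mathcal O(1)}(\Delta^2+\delta/\nu+T^{-2}).$$

*The value $\Delta_+$ of $\Delta$ in the next window satisfies $\Delta_+^2\le\Delta^2/2+H^4\delta/\nu+T^{-2}$.*

Summing over windows gives the following bound, stated in the original units. Both results are proved in Appendix C.3.

**Theorem 1.** *There is a constant $C_0=C_0(N,d)$ such that the following holds under Assumptions 1 and 2. If $1/T\le\nu\le\min\{1,\mu D/G\}$, then Algorithm 1 with initial anchor $\mathbf y$ satisfies, with probability at least $1-T^{-2}$,*

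$$\text{DIST-ERR}\le H^{C_0}\Big(\|\mathbf y-\mathbf x_1^\star\|^2+\frac{DP_T}{\nu}+\frac{D^2}T\Big).$$

A short warm start removes the factor $H^{C_0}$ from the stationary term. The proof is in Appendix C.4.

**Theorem 2 (Main Result).** *There is a constant $C=C(N,d)$ and a decentralized algorithm with a shared seed that, without knowing $\mu$, $P_T$ or $W_T$, guarantees under Assumptions 1 and 2, with probability at least $1-T^{-2}$,*

$$\text{DIST-ERR}\le\widetilde{\mathcal O}(1)+\mathcal O\Big(e^{C\sqrt{\ln T\ln\ln T}}\,\min\{P_T,W_T\}\Big).$$

*If $\mu$ is known, the term $\widetilde{\mathcal O}(1)$ can be replaced by $\mathcal O(\sqrt{\ln T\ln\ln T})$. The hidden constants depend on $N,d,G,D,\mu$, and $\widetilde{\mathcal O}$ also hides powers of $\ln T$.*

**Remark 1.** The error never exceeds $TD^2$, so the bound also holds in expectation. With Proposition 2, the minimax expected error under a path-length budget $P$ is therefore $T^{o(1)}(1+P)$. The gain over Theorem 3 of Yan et al. (2023) is polynomial in $T$ whenever $T^{-1/2+c}\le P_T\le T^{1-c}$ and $W_T\ge T^c(1+P_T)$ for some $c>0$.

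**Remark 2.** The guarantee assumes that all players follow the algorithm, and it concerns the distance to equilibrium. We do not claim the same rate for individual regret or for the utility tracking error of Yan et al. (2023).

## 4. Conclusion and Future Directions

In fixed dimension, players who share a seed and see only their own gradients can track the equilibrium of a non-smooth strongly monotone game with error nearly linear in its path length. Up to a factor $T^{o(1)}$, this is the best possible even for a central learner.

We do not know whether deterministic players, or players with only private randomness, can attain this rate. It is also open whether the overhead can be made polynomial in $N$, $d$ and $\ln T$.

## A. Related Work

### A.1. Time-Varying Games and Dynamic Regret

**Comparison with Yan et al. (2023).** This is the closest work. Its non-smooth bound rests on the dynamic regret guarantee of Baby & Wang (2022). Substituting the guarantees of Wang et al. (2026a; 2026b) leaves the exponents unchanged. Our result does not contradict the regret lower bound, which concerns comparators that need not satisfy (2.1).

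**Comparison with Hadiji et al. (2024).** They bound the tracking error of contractive algorithms by the squared path length, which can be smaller than $P_T$. For strongly monotone operators, their contraction comes from Lipschitz continuity or from evaluating the resolvent. Neither is available here.

**Comparison with Duvocelle et al. (2023).** Their analysis allows noisy gradients. Ours, like that of Yan et al. (2023), is for exact gradients.

### A.2. Cutting Planes and Implicit Communication

Several ingredients are borrowed. Cutting with inscribed ellipsoids is due to Tarasov et al. (1988), and centralized cutting-plane methods for a fixed monotone operator are classical (see Nemirovski et al., 2010). The selection among votes is the metric median of Nemirovski & Yudin (1983).

Signaling through other players' feedback appears in payoff-based learning (Marden et al., 2014) and in multi-player bandits (Boursier & Perchet, 2019; Alatur et al., 2020). Bubeck & Budzinski (2020) use shared randomness for coordination. Its use against an adversarial channel goes back to Blackwell et al. (1960).

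In our problem the channel is unknown, may work in one direction only, and may vanish at any time. The new ingredients are the classes and the charging argument of Lemma 2, which show that whatever communication the game allows is enough.

## B. Proofs for Section 2

*Proof of Proposition 1.* Let $u=\mathbf x_{t-1}^\star-\mathbf x_t^\star$. By (2.1) and the equilibrium condition of round $t-1$,

$$\mu\|u\|^2\le\langle v_t(\mathbf x_{t-1}^\star),u\rangle\le\langle v_t(\mathbf x_{t-1}^\star)-v_{t-1}(\mathbf x_{t-1}^\star),u\rangle.$$

Hence $\mu\|u\|\le\sup\|v_t-\bar v\|+\sup\|v_{t-1}-\bar v\|$. Sum over $t$. ∎

*Proof of Proposition 2.* Fix two points of $\mathcal X$ at distance $D$. In each of the first $\lfloor P/D\rfloor+1$ rounds, let $\theta_t$ be one of them, chosen by an independent fair coin. Keep $\theta_t$ constant afterwards. Give player $i$ the loss $\frac\mu2\|x_i-\theta_{t,i}\|^2$.

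Both assumptions hold, $\mathbf x_t^\star=\theta_t$, and $P_T\le P$. Each random round has expected error at least $D^2/4$, and there are at least $(1+P/D)/2$ such rounds. Some outcome of the coins therefore gives the claimed bound. ∎

## C. Analysis for Section 3

We complete the last window by repeating $v_T$, which leaves $P_T$ unchanged. Auxiliary lemmas are collected in Appendix C.5.

### C.1. Proof of Lemma 1

**Part (a).** Fix an epoch, a test $\tau$ and a label $\xi$, and condition on the history before the epoch. The copies and messages are then fixed, and so is the profile $\omega$ prescribed by $\xi$.

Let $I_t$ indicate that $\tau$ would fire under $\omega$ in round $t$. It is determined by $v_t$, before the label $\xi_t$ is drawn. Thus

$$Q\big(\hat f_{e,\tau}(\xi)-f_{e,\tau}(\omega)\big)=\sum_{t\in e}\big(\mathbf 1\{\xi_t=\xi\}-|\Lambda|^{-1}\big)I_t$$

is a sum of martingale differences bounded by $1$, with total conditional variance at most $Q$. By Lemma 5, its absolute value exceeds $\eta Q$ with probability at most $2e^{-\eta^2Q/3}\le2T^{-10}$. The same argument with $I_t\equiv1$ shows that $\xi$ is drawn at most $2Q$ times, with the same failure probability.

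There are fewer than $T$ epochs, tests and labels each, so a union bound gives all these estimates with probability at least $1-T^{-2}$.

On this event, a depth-$l$ message holds at most $2QM\sum_{l'<l}|\Lambda_{l'}|$ records of $\mathcal O(\ln T)$ bits, plus $\mathcal O(\ln^2T)$ bits for the radius and lists. It therefore fits in $L_l$ bits.

In a decoding step, the observed value is within $2\eta$ of the correct reference value. The two references differ by more than $4\eta$, so the bit is read correctly. By induction on the order of decoding, all decoded messages are correct.

**Part (b).** Put $U^0=\{i\}$. Obtain $U^a$ from $U^{a-1}$ by adding every player heard by a test supported inside $U^{a-1}$. These sets depend only on the type, and $U^N=U_{e_1}(i)$. We prove the following by induction on $a\le N$.

> Given any $a$ epochs of this type, by the end of the last one, player $i$ has decoded from every $j\in U^a\setminus\{i\}$ a message of depth at least $N-a+1$ sent in one of them.

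The case $a=0$ is empty. For $a\ge1$, let $e$ be the first of the epochs, and put $l=N-a+1$. Apply the hypothesis to the other $a-1$ epochs. This handles the players in $U^{a-1}$. Their decoded messages have depth greater than $l$ and were sent after $e$, so $i$ holds their depth-$l$ records of $e$.

Each $j\in U^a\setminus U^{a-1}$ is heard in $e$ by a test supported inside $U^{a-1}$. By (a), the gap of more than $8\eta$ at depth $0$ gives a gap of more than $4\eta$ at depth $l$. So $i$ decodes the depth-$l$ message that $j$ sent in $e$. ∎

### C.2. Proof of Lemma 2

We consider the run up to and including the first epoch that ends with an alarm, or the whole run if there is none.

**Step 1: Good epochs.** Split the epochs into *phases* by starting a new phase after every epoch that ends with a proposal. Lists are constant while a phase is played. Every phase but the last ends with an appended symbol, so there are at most $2^N\lceil\ln^2T\rceil+1$ phases.

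Call an epoch *good* if its phase contains $N$ earlier epochs and $N+1$ later epochs of the same type. Each phase has at most $2N+1$ other epochs of each type. So only $\mathcal O(\ln^2T)$ epochs are not good.

Apply Lemma 1(b) to the $N$ earlier epochs. It shows that in a good epoch, all members of each class $S$ use the true $r_S$ and the current list of $S$.

Apply it also to the first $N$ later epochs. It shows that every player resolves a good epoch before the last epoch of its phase begins.

No proposal is made after the next-to-last epoch of a phase, although the scores then include all good epochs of that phase. So these epochs contribute less than $\Theta_k$ to each score of level $k$. Summing over phases, groups and symbols gives

$$\sum_{e\text{ good}}\ \sum_{S,\sigma}F_e(S,k,\sigma)\le\mathcal O(\ln^2T)\,\Theta_k\qquad(1\le k\le\bar k).\tag{C.1}$$

**Step 2: Safe symbols.** A *target* is a point $p\in\mathbb R^n$ with $\|p-p^0\|\le T^{-4}$. For a group $S$, put

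$$q_S=(p_S-y_S)/r_S,\qquad \lambda_S=\varepsilon^\star/\varepsilon_S=(r^\star/r_S)^2\ge1.$$

Since $\|p-\mathbf y\|\le\Delta+T^{-4}\le r^\star$, we have $\|q_S\|\le\lambda_S$. A symbol proposed for $S$ is *safe* if, with the map $\varphi_S$ then in force,

$$\langle\sigma,\varphi_S(q_S)\rangle\le\lambda_S/8\quad\text{for every target }p.$$

We next record what monotonicity gives. The correction in $g_i$ is an outer normal of $\mathcal X_i$ at $x_i$, and $\|v_{t,i}\|\le1$. Hence $\langle g_i,z_i-x_i\rangle\ge0$ and $\langle g_i,x_i-p_i^0\rangle\ge\langle v_{t,i}(\mathbf x),x_i-p_i^0\rangle$. By (2.1), in every round of the window and under every profile,

$$\langle\mathbf g,\mathbf z-p^0\rangle\ge\langle v_t(\mathbf x),\mathbf x-p^0\rangle\ge\nu\|\mathbf x-\mathbf x_t^\star\|^2-\delta.\tag{C.2}$$

Now take a good epoch before which all appended symbols were safe. Lemma 4(b) gives $\|\varphi_S(q_S)\|\le2n\lambda_S$. For each class $S$, define

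$$s_S=\langle\hat h_S,\varphi_S(q_S)\rangle/\lambda_S.$$

The unrounded sum $h_S=\sum_{i\in S}h_{S,i}$ satisfies $\|h_S-\hat h_S\|=\mathcal O(1)$. By (3.1), it also satisfies $\langle h_S,\varphi_S(q_S)\rangle=\langle g_S,p_S-z_S\rangle/\varepsilon_S$. The classes partition the players, so

$$|s_S|\le2n\,m_S,\qquad \sum_{\text{classes }S}s_S=\frac{\langle\mathbf g,p-\mathbf z\rangle}{\varepsilon^\star}\pm\mathcal O(1)\le\mathcal O(1).\tag{C.3}$$

The last inequality uses (C.2), $\delta\le\varepsilon^\star$ and $T^{-4}\le\varepsilon^\star$.

**Step 3: Charging an unsafe symbol to higher levels.** Let $e$ be a good epoch before which all appended symbols were safe. Let $C$ be a class of $e$, and suppose $\langle\sigma,\varphi_C(q_C)\rangle>\lambda_C/8$ for some target $p$. We claim that, for every $k$,

$$F_e(C,k,\sigma)\le\sum_{k'>k}\sum_{S,\sigma'}F_e(S,k',\sigma')+\mathcal O(\eta\ln T).\tag{C.4}$$

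*A favorable profile.* Call a class *outside* if it is not contained in $U_e(C)$. For each outside class $S$, put

$$\gamma_S=H^{-2}\Big(\frac{\vartheta}{9N}\Big)^{|U_e(S)|},\qquad w_S^\circ=\frac{A_S^{-1}(q_S-c_S)}{1+\gamma_S\lambda_S}.$$

Then $\|w_S^\circ\|\le2n/\gamma_S=\mathcal O(H^2)$. So there is an instruction $(S,w_S)$ with $\|w_S-w_S^\circ\|\le\sqrt nH^{-3}\le\gamma_S/16$.

Suppose all members of $S$ follow this instruction, and write $h_S=(\alpha,\beta)$. By (3.1), $\langle\alpha,w_S\rangle+\beta=0$. Therefore

$$\frac{\langle h_S,\varphi_S(q_S)\rangle}{\lambda_S}=-\gamma_S\beta+\Big(\frac1{\lambda_S}+\gamma_S\Big)\langle\alpha,w_S^\circ-w_S\rangle\ge-\gamma_S\Big(\beta+\frac{\|h_S\|}8\Big).$$

With $\beta_S$ denoting the last coordinate of $\hat h_S$, this gives

$$-s_S\le\gamma_S(\beta_S+m_S/8)+\mathcal O(1).\tag{C.5}$$

Let $\tau$ be the test in the definition of $F_e(C,k,\sigma)$, and let $\omega$ attain the maximum there. Form $\omega'$ from $\omega$ by giving every member of every outside class $S$ the instruction $(S,w_S)$.

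The test $\tau$ is supported on the closed set $U_e(C)$, so it hears none of these players. Changing their instructions one at a time and using Lemma 1(a), we obtain

$$F_e(C,k,\sigma)\le f_{e,\tau}(\omega')+(8N+1)\eta.\tag{C.6}$$

*A larger observation.* Consider a round in which $\tau$ would fire under $\omega'$, and put $m=m_C\ge H^k$. By (3.2), $s_C\ge m(1/8-2n\vartheta)$, and $s_S\ge-2n\vartheta m$ for each class $S$ upstream of $C$.

So the classes in $U_e(C)$ contribute at least $m(1/8-2nN\vartheta)=m/16$ to the sum in (C.3). With (C.5), and since $H$ is large,

$$\sum_{S\text{ outside}}\gamma_S(\beta_S+m_S/8)\ge m/20.\tag{C.7}$$

In particular, there is an outside class. Let $Z$ be the largest value of $\gamma_Sm_S$ among outside classes. Each summand in (C.7) is at most $9Z/8$, so $Z\ge m/(23N)$.

Some outside class $S'$ satisfies

$$\beta_{S'}\ge-m_{S'}/4\qquad\text{and}\qquad\gamma_{S'}m_{S'}\ge Z/(9N).\tag{C.8}$$

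Indeed, suppose not. Then a class attaining $Z$ contributes less than $-Z/8$ to (C.7), and every other class contributes less than $Z/(8N)$. The sum would be negative.

By (C.8), $m_{S'}\ge H^2m/(207N^2)\ge Hm$. Hence $k'=\lfloor\log_Hm_{S'}\rfloor$ satisfies $k<k'\le\bar k$. Also, $\hat h_{S'}/m_{S'}$ lies within $\vartheta$ of some symbol $\sigma'$.

Let $S$ be upstream of $S'$. There are two cases.

- If $S\subseteq U_e(C)$, then $m_S\le m\le m_{S'}/H\le\vartheta m_{S'}$.
- If $S$ is outside, then $m_S\le Z/\gamma_S\le9N(\gamma_{S'}/\gamma_S)\,m_{S'}\le\vartheta m_{S'}$, because $|U_e(S)|<|U_e(S')|$.

So the test defining $F_e(S',k',\sigma')$ would also fire under $\omega'$ in this round.

It follows that $f_{e,\tau}(\omega')$ is at most the sum of $f_{e,\tau'}(\omega')$ over the $\mathcal O(\ln T)$ tests $\tau'$ that define a value $F_e(S,k',\sigma')$ with $k'>k$. Each term is at most that value plus $\eta$. Together with (C.6), this proves (C.4).

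**Step 4: Every proposal is safe.** Suppose not, and take an earliest unsafe proposal, made for $C$ with the pair $(k,\sigma)$. The list of $C$ was the same in all epochs counted in its score. So (C.4) applies to each good epoch among them; it holds trivially when $C$ is not a class. Every other epoch contributes at most $1+\eta$.

Using (C.1), $M\eta=1$ and $\Theta_{k+1}\ge1$, we get

$$\Theta_k\le\mathcal O(\ln^2T)+\mathcal O(\ln^2T)\sum_{k'=k+1}^{\bar k}\Theta_{k'}+\mathcal O(\ln T)\le\mathcal O(\ln^2T)\,\Theta_{k+1}.$$

This contradicts $\Theta_k=(\ln T)^3\,\Theta_{k+1}$.

**Step 5: Proof of (a).** Let $r_S=r^\star$, so that $\lambda_S=1$. Then $q_S$ starts in $J_S$ for every target, and safe symbols never remove it. These points fill a ball of radius $T^{-4}/r^\star\ge T^{-6}$.

Hence no proposal empties $J_S$. Since $J_S\subseteq K_S$, Lemma 4(a) bounds the length of the list by $\mathcal O(\ln T)<\ln^2T$. The first alarm therefore comes from a group with $r_S<r^\star$, and its leader has radius less than $r^\star$.

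**Step 6: Proof of (b).** Call a good epoch *quiet* if $\sum_{S,k,\sigma}F_e(S,k,\sigma)<1/2$. By Step 1 and (C.1), all but $\mathcal O(\ln^2T)\,\Theta_1=\mathcal O(M/\ln T)$ epochs are quiet. This is at least $9/10$ of them.

In a quiet epoch, let $\omega^0$ give every member of every class $S$ the instruction $(S,0)$. The resulting action $\mathbf x$ is the joint vote. The tests defining $F_e$ have total frequency at most $1/2+\mathcal O(\eta\ln T)<1$ under $\omega^0$. So there is a round $t$ in which none of them would fire.

In that round, (3.1) shows that each $h_S$ has last coordinate zero. Thus the last coordinate of $\hat h_S$ is $\mathcal O(1)$ in absolute value.

Choose a class $C$ maximizing $\vartheta^{|U_e(C)|}m_C$. Every upstream class $S$ then has $m_S\le\vartheta m_C$. If $m_C\ge H$, one of the tests defining $F_e(C,\cdot,\cdot)$ would fire. Hence $m_C<H$, and $m_S\le\vartheta^{-N}H$ for all classes $S$.

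Taking $p=p^0$ in (C.3) gives $\langle\mathbf g,\mathbf z-p^0\rangle\le\mathcal O(H)\,\varepsilon^\star$. By (C.2), $\|\mathbf x-\mathbf x_t^\star\|^2\le\mathcal O(H)\,\varepsilon^\star/\nu$. Finally, $\|\mathbf x_t^\star-p^0\|^2\le\delta^2\le\delta\le\varepsilon^\star$, which proves (b). ∎

### C.3. Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Write $r^\star=H^{a^\star}/T$. We show by induction over the runs that $a_i\le a^\star$ for all $i$. This holds in the first run.

Suppose it has held so far. By Lemma 2(a), each run with an alarm has increased $n_i$ for some player with $a_i<a^\star$. This is impossible if $a^\star=0$. Otherwise it happens at most $(2N)^{a^\star-1}$ times per player.

So fewer than $(2N)^{a^\star}$ runs have had alarms. Every $n_i$ is below $(2N)^{a^\star}$, and $a_i\le a^\star$ in the next run. This completes the induction. It also shows that at most $Y/10$ runs have alarms.

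Every action satisfies $\|x_i-y_i\|\le\|z_i-y_i\|\le4H^3r^\star$. Hence

$$\|\mathbf x_t-\mathbf x_t^\star\|\le4\sqrt NH^3r^\star+\Delta+\delta,$$

and (3.3) gives the first claim.

By Lemma 2(b), at least a fraction $0.81$ of player $i$'s votes lie within $\rho$ of $p_i^0$, where

$$\rho^2=\mathcal O(H)\,\varepsilon^\star/\nu=\mathcal O\big((r^\star)^2/H^3\big).$$

The ball of radius $2\rho$ around any such vote contains a majority of her votes. The selected ball therefore has radius at most $2\rho$. It contains one of these accurate votes, so the new anchor is within $3\rho$ of $p_i^0$. By (3.3),

$$\Delta_+^2\le18N\rho^2+2\delta^2\le\mathcal O\Big(\frac{\Delta^2}H+\frac{H^3\delta}\nu+\frac1{H^3T^2}\Big).$$

This gives the second claim, since $H$ is large. ∎

*Proof of Theorem 1.* Index the windows by $j$. There are at most $T$ of them, and $\sum_j\delta_j\le P_T$. Summing the recursion of Lemma 3 gives

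$$\sum_j\Delta_j^2\le2\Delta_1^2+2H^4P_T/\nu+2/T.$$

Each window has $H^{\mathcal O(1)}$ rounds. The first claim of Lemma 3 now yields

$$\text{DIST-ERR}\le H^{\mathcal O(1)}(\Delta_1^2+P_T/\nu+1/T).$$

Undoing the rescaling proves the theorem for $T$ above a constant depending on $N$ and $d$. For smaller $T\ge3$, the players may simply play their anchors. We enlarge $C_0$ until $H^{C_0}\ge T^2$ for these horizons, which makes the bound trivial. ∎

### C.4. Proof of Theorem 2

We work in the rescaled units and put $T_0=\lceil H^{C_0}\rceil$. The players run a warm-start method for $T_0$ rounds. Each takes her average action as her anchor, and runs Algorithm 1 on the remaining rounds with its parameters still set for horizon $T$.

Let $E_0$ be the error of the warm start. Since the diameter is at most one, convexity gives

$$\|\mathbf y-\mathbf x_{T_0+1}^\star\|^2\le E_0/T_0+2P_T.$$

By Theorem 1, with probability at least $1-T^{-2}$,

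$$\text{DIST-ERR}\le2E_0+3H^{C_0}P_T/\nu+H^{C_0}/T.\tag{C.9}$$

**Unknown $\mu$.** Take $\nu=e^{-\sqrt{\ln T}}$, so that $1/\nu\le H$ for large $T$. For the warm start, use Algorithm 1 of Yan et al. (2023). Their Theorem 2 states that, under Assumptions 1 and 2 and without knowledge of $\mu$ or the path length, it has error

$$E_0\le\widetilde{\mathcal O}(1+T_0^{1/3}P_{T_0}^{2/3}).$$

This is at most $\widetilde{\mathcal O}(1+T_0P_T)$. So (C.9) is at most $\widetilde{\mathcal O}(1)+\mathcal O(H^{C_0+1}P_T)$.

This argument needs $T_0<T$ and $\nu\le\mu$. Both hold once $T$ exceeds a constant depending on $N$, $d$ and the rescaled $\mu$. For smaller $T$, the trivial bound $\text{DIST-ERR}\le T$ is absorbed in the first term.

**Known $\mu$.** Take $\nu=\min\{1,\mu\}$, and treat small $T$ as above. For the warm start, each player runs projected gradient descent with step size $1/(\nu t)$. The standard analysis (Hazan et al., 2007) gives

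$$\sum_{t\le T_0}\Big(\langle v_t(\mathbf x_t),\mathbf x_t-\mathbf x_1^\star\rangle-\frac\nu2\|\mathbf x_t-\mathbf x_1^\star\|^2\Big)\le\frac{1+\ln T_0}{2\nu}.$$

By (2.1) and $\|\mathbf x_t^\star-\mathbf x_1^\star\|\le P_T$, each summand is at least $\frac\nu2\|\mathbf x_t-\mathbf x_t^\star\|^2-2P_T$. Thus

$$E_0\le(1+\ln T_0)/\nu^2+4T_0P_T/\nu.$$

Substitute this into (C.9), and note that $\ln T_0=\mathcal O(\sqrt{\ln T\ln\ln T})$.

In both cases, Proposition 1 gives $P_T=\mathcal O(\min\{P_T,W_T\})$, which completes the proof. ∎

### C.5. Useful Lemmas

We use John's theorem (John, 1948). A convex body $K$ of dimension at most $n$ contains a unique ellipsoid $c+A\mathbb B$ of largest volume, and $K\subseteq c+nA\mathbb B$.

**Lemma 4.** *Consider the sets $J\subseteq K$ defined by a list of symbols, with $J\ne\emptyset$.*

*(a) Appending any symbol removes at least a fraction $(8n)^{-n}$ of the volume of $K$.*

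*(b) Let $\lambda\ge1$ and $\|q\|\le\lambda$. Suppose each symbol in the list satisfied $\langle\sigma,\varphi(q)\rangle\le\lambda/8$ when it was appended. Then the current map satisfies $\|\varphi(q)\|\le2n\lambda$.*

*Proof.* (a) Write $\sigma=(\alpha,\beta)$ and $\alpha=\|\alpha\|u$ with $\|u\|=1$. Since $\beta\ge-1/4$,

$$\|\alpha\|+\beta\ge1-|\beta|+\beta\ge1/2.$$

Hence $\langle\alpha,w\rangle+\beta>1/4$ on the open ball of radius $1/8$ around $7u/8$. This ball lies in $\mathbb B$, so its image under $w\mapsto c+Aw$ is removed from $K$. The claim follows from $K\subseteq c+nA\mathbb B$.

(b) Take $u\in J$ and put $u'=(1-1/\lambda)u+q/\lambda$. Then $\|u'\|\le2$, and the affine function of each earlier cut is at most $1/8+1/8$ at $u'$. So both $u$ and $u'$ lie in $K$.

Since $q=\lambda u'-(\lambda-1)u$, John's theorem gives $\|A^{-1}(q-c)\|\le(2\lambda-1)n$. Thus $\|\varphi(q)\|\le2n\lambda$. ∎

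**Lemma 5** (Freedman, 1975)**.** *Let $X_t$ be martingale differences with $|X_t|\le1$, whose conditional variances sum to at most $V$. Then, for every $a>0$,*

$$\Pr\Big[\Big|\sum_tX_t\Big|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2V+2a/3}\Big).$$
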